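# A Third Level of Altruism Makes Marginal Perversity Unbounded in Series-Parallel Nonatomic Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hill and Brown argue that turning selfish agents into altruists never increases total latency in a series-parallel network whose routes are open to everyone. They propose extending this guarantee to populations that also contain partially altruistic agents. We show that no such extension holds, even up to a constant factor. The setting is theirs, with latencies that are polynomials of degree at most $d$ with nonnegative coefficients. Given any one fixed intermediate level of altruism and large $d$, there is a five-edge game in which converting at most a $(\ln d)/d$ fraction of the traffic multiplies total latency by $\Omega(d/\ln^2 d)$, whichever equilibria are played. This order is optimal. More generally, if every non-selfish agent has altruism level in $[\alpha,1]$, where $0<\alpha\le1/2$, the worst factor is $\Theta\big(d/(\ln d\,(1+\alpha\ln d))\big)$, uniformly in $d$ and $\alpha$. Four levels attain this order, which for small $\alpha$ is that of the price of anarchy. In contrast, the factor is at most $2$ when there is no intermediate level, or when the comparison is with an entirely selfish population.

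## I. INTRODUCTION

Drivers who minimize their own travel time ignore the delay they impose on others. A fleet of autonomous vehicles can be programmed to account for that delay, and such vehicles are called *altruistic*. Fleets are deployed gradually, and different operators may give different weights to the delay of others. An operator should therefore ask what happens when a few more vehicles become altruistic in traffic that is already mixed.

Hill and Brown [1] study this question for a population of selfish and fully altruistic agents. Their main theorem states that such a conversion never increases total latency, provided the network is series-parallel and every agent may use every route. They close by proposing an extension to several partially altruistic sub-populations.

This paper determines how much of that guarantee can be extended. We measure the *marginal perversity*, which is the factor by which total latency grows when some selfish agents become altruists. The theorem of [1] already needs a correction with two types (Section V-C), but the loss there is at most a constant factor. With a third type, the loss grows without bound as the latency functions become steeper.

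All our results concern series-parallel networks with all routes available, finitely many altruism levels in $[0,1]$, and posynomial latencies of degree at most $d$.

1. Theorem 3.1 gives a five-edge game with marginal perversity $\Omega(d/\ln^2d)$. It uses three levels, and the intermediate level may be any fixed number in $(0,1)$. The bound holds for every choice of equilibria.
2. Theorem 3.2 determines the worst marginal perversity up to absolute constants, in terms of $d$ and a lower bound $\alpha\le1/2$ on the positive levels. With four levels, it reaches the order $d/\ln d$ of the price of anarchy.
3. Proposition 3.3 bounds the factor by $2$ when the only levels are $0$ and $1$. It gives the same bound for any number of levels when the baseline is entirely selfish.

*Organization:* Section II describes the model and earlier work, and Section III states the results. Section IV derives the tight bound from five supporting statements. Section V contains the constructions, and Section VI concludes. The remaining proofs are in the Appendix.

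## II. MODEL AND RELATED WORK

### A. Routing Problem

A directed network with origin $o$ and destination $t$ is *series-parallel* if it is built from single edges by series and parallel composition. We fix one such construction. The networks that appear in it, including the single edges and the whole network, are called *blocks*. A *route* of a block is a path between its two terminals.

Every agent may use every $o$–$t$ route. In the terminology of [1], all our games are *symmetric* and *Braess-resistant*.

Each edge $e$ has a latency function $\ell_e$ that is a *posynomial* of degree at most $d$, meaning a polynomial with nonnegative coefficients. A flow $x$ with edge flows $x_e$ has total latency
$$\mathcal L(x)=\sum_e x_e\ell_e(x_e).$$
We allow any positive total mass of traffic. Rescaling to unit mass changes neither degrees nor ratios of total latencies.

### B. Heterogeneous Routing Game

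The population has finitely many *levels* $\beta\in[0,1]$, with masses $r^\beta$ and edge flows $x_e^\beta$. Following Chen and Kempe [2], an agent of level $\beta$ perceives the edge cost
$$\ell_e^\beta(z)=\ell_e(z)+\beta\tau_e(z),\qquad \tau_e(z)=z\ell_e'(z).$$
Level $0$ is *selfish*. Level $1$ is *altruistic*, and its cost $\ell^1_e$ is the derivative of the convex function $z\ell_e(z)$. For a route $p$, we write $\ell_p$, $\tau_p$ and $\ell_p^\beta$ for the sums over its edges.

A *Nash flow* is a flow in which each level uses only routes of least perceived cost. One always exists [16]. Let $\Lambda_\beta^H(x)$ be the least level-$\beta$ cost of a route of block $H$. We omit $H$ for the whole network. Since all routes are available, a level-$\beta$ agent who crosses $H$ in a Nash flow pays exactly $\Lambda_\beta^H(x)$ there.

A *marginalized version* $\tilde G$ of a game $G$ is obtained by changing a mass $\varepsilon\in(0,r^1]$ of altruists into selfish agents. In [1], $\varepsilon$ must also be smaller than every positive altruistic route flow in the Nash flow of $G$. Our examples meet this extra requirement, and our upper bounds do not need it.

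### C. Related Work

On parallel links, Chen and Kempe [2] bound the price of anarchy for any distribution of altruism. On the same networks, Brown and Marden [4] show that such populations do no worse than selfish ones. Sekar et al. [5] obtain the latter conclusion for two types on serially linearly independent networks with affine latencies, and report counterexamples when their hypotheses are dropped.

It has long been known that more cooperation can raise total cost [6]. Yi and Wei [7] give sufficient conditions for improvement and for deterioration in a given two-type game.

The closest quantitative results use an entirely selfish baseline. For two types with possibly different route sets on series-parallel networks, Brown [8] proves the tight factor $1+d/2$. Hill and Brown [9] treat selfish agents together with one partially altruistic type. Kleer and Schäfer [10] allow many types with bounded cost deviations, and their bound grows linearly in $d$ when applied here. Cole, Lianeas and Nikolova [11] compare a diverse population with an averaged one in terms of perceived cost. We know of no earlier unbounded lower bound on marginal perversity for series-parallel games with unrestricted routes.

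Several of our tools are borrowed. Induction over blocks is used as in Milchtaich [12]. Lemma 4.1 is a series-parallel form of the classical feasibility theorem for potential differences [13]. The last step in the proof of (1) is due to Correa, Schulz and Stier-Moses [14]. The sign argument for Proposition 3.3(a) is in the spirit of the uniqueness theorem for two types of atomic players in [15].

## III. CONTRIBUTION: A FEW MORE ALTRUISTS CAN COST AS MUCH AS ANARCHY

Our first result shows that one partially altruistic sub-population rules out any constant-factor guarantee.

**Theorem 3.1.** *For every $\alpha\in(0,1)$ there is $c_\alpha>0$ such that the following holds for all sufficiently large $d$. There are a five-edge series-parallel game $G$, with levels $\{0,\alpha,1\}$ and degree at most $d$, and a marginalized version $\tilde G$ such that*
$$\mathcal L(x)\ge c_\alpha\frac{d}{\ln^2d}\,\mathcal L(\tilde x)$$
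*for every Nash flow $x$ of $G$ and every Nash flow $\tilde x$ of $\tilde G$. The converted agents are at most a $(\ln d)/d$ fraction of the population.*

Each route of this network has an edge of its own. The network is therefore linearly independent, and lies in the topological class considered in [5].

To state the matching bound, we keep track of how weak the partial altruism may be.

**Definition 1.** $\mathrm{MP}(d,\alpha)$ is the supremum of $\mathcal L(x)/\mathcal L(\tilde x)$ over all series-parallel games $G$ of degree at most $d$ with levels in $\{0\}\cup[\alpha,1]$, all marginalized versions $\tilde G$, and all Nash flows $x$ of $G$ and $\tilde x$ of $\tilde G$ with $\mathcal L(\tilde x)>0$.

**Theorem 3.2.** *There are absolute constants $c,C>0$ such that, for all $d\ge2$ and $0<\alpha\le1/2$,*
$$\frac{c\,d}{\ln d\,(1+\alpha\ln d)}\le \mathrm{MP}(d,\alpha)\le\frac{C\,d}{\ln d\,(1+\alpha\ln d)}.$$
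*The lower bound uses at most four levels and eight edges. The upper bound holds for all $\alpha\in(0,1]$.*

Thus neither more edges nor more levels in $[\alpha,1]$ can improve the order in Theorem 3.1. For comparison, the price of anarchy of selfish routing with degree $d$ is [3]
$$\mathrm{PoA}(d)=\frac1{1-\mu_d}=\Theta\Big(\frac d{\ln d}\Big),\qquad \mu_d=\max_{0\le u\le1}u(1-u^d).$$
Marginal perversity has this order when $\alpha\le1/\ln d$.

Both the intermediate level and the mixed baseline are needed for these effects.

**Proposition 3.3.** *Let $x$ be a Nash flow of a series-parallel game $G$.*

*(a) If all levels of $G$ lie in $\{0,1\}$, then $\mathcal L(x)\le2\mathcal L(\tilde x)$ for every Nash flow $\tilde x$ of a marginalized version.*

*(b) For any finite set of levels in $[0,1]$, we have $\mathcal L(x)\le2\mathcal L(\bar x)$, where $\bar x$ is a Nash flow with all agents selfish.*

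We do not claim that the constant $2$ is sharp. Part (b) explains the large ratios above. In those games the existing non-selfish agents achieve a large improvement over selfish routing, and a few new altruists destroy it.

## IV. PROOF OF THEOREM 3.2

The proof has four steps.

1. Lemma 4.1 and Corollary 4.2 replace equilibrium costs by edge weights that have the same sum on every route.
2. Lemma 4.3 bounds total latency in terms of the latency of selfish agents.
3. Lemma 4.4 bounds the latency of selfish agents. The two logarithmic factors arise here.
4. Lemma 4.5 supplies the lower bound for small $\alpha$.

Lemma 4.5 is proved in Section V-B, and the other four statements are proved in the Appendix.

Call edge weights $w$ *balanced with value $W$* if they sum to $W$ along every $o$–$t$ route. In that case $\sum_ew_ef_e=Wr$ for every flow $f$ of mass $r$.

**Lemma 4.1.** *Let $0\le u_e\le v_e\le\infty$, with $u_e$ finite. For a block $H$, let $U_H$ be the largest $u$-weight and $V_H$ the smallest $v$-weight of a route of $H$. Suppose $U_H\le V_H$ for every block. Then, for each finite $W$ in the interval $[U,V]$ of the whole network, there are balanced weights $w$ with value $W$ and $u\le w\le v$.*

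**Corollary 4.2.** *Every Nash flow $x$ admits nonnegative balanced weights $\sigma$ and $\pi$ with the following properties.*

- *The value of $\sigma$ is $\Lambda_0(x)$. Moreover $\sigma_e\le\ell_e(x_e)$, with equality if $x_e^0>0$.*
- *We have $\pi_e\le\ell_e^1(x_e)$, and $\pi_e\ge\ell_e^\beta(x_e)$ whenever $x_e^\beta>0$.*

**Lemma 4.3.** *Let $x$ be a Nash flow with levels in $\{0\}\cup[\alpha,1]$, and let $y$ be any flow of the same mass. Then*
$$\mathcal L(x)\le\mathrm{PoA}(d)\,\mathcal L(y),\tag{1}$$
$$\mathcal L(x)\le r^0\Lambda_0(x)+\mathcal L(y)/\alpha.\tag{2}$$

**Lemma 4.4.** *Suppose in addition that $y$ is a Nash flow of a population with selfish mass at least $r^0$. Then, for every $\theta\in(0,1)$,*
$$r^0\Lambda_0(x)\le\left(\frac1\theta+\frac1{\alpha(1-\theta^{1/d})\ln(1/\theta)}\right)\mathcal L(y).$$

Intuitively, a large rise in selfish latency requires displacing a fraction of order $(\ln d)/d$ of the selfish agents. The roads they leave must also become much slower. On those roads $\tau_e/\ell_e$ is of order at least $\ln d$, unless the flow on them grows greatly. Non-selfish agents accept such roads only when their alternatives are expensive, and that expense appears in $\mathcal L(y)$.

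**Lemma 4.5.** *There are absolute constants $\alpha_0\in(0,1/2)$ and $c_0>0$ with the following property. If $d\ge2$ and $1/\ln d\le\alpha\le\alpha_0$, then some eight-edge series-parallel game of degree at most $d$ with levels $\{0,\alpha,\frac12,1\}$, and a marginalized version of it, have Nash flows satisfying*
$$\frac{\mathcal L(x)}{\mathcal L(\tilde x)}\ge \frac{c_0\,d}{\alpha\ln^2d}.$$

*Proof of Theorem 3.2:* Apply Lemmas 4.3 and 4.4 with $y=\tilde x$ and $\theta=d^{-1/2}$. Since $1-\exp(-s)\ge s/2$ on $[0,1]$, we have $1-\theta^{1/d}\ge(\ln d)/(4d)$. Hence
$$\mathrm{MP}(d,\alpha)\le\min\left\{\mathrm{PoA}(d),\ \sqrt d+\frac1\alpha+\frac{8d}{\alpha\ln^2d}\right\}.$$
The second expression is $O(d/(\alpha\ln^2d))$. The upper bound follows by using the first expression when $\alpha\ln d\le1$ and the second otherwise.

For the lower bound, a single edge gives $\mathrm{MP}\ge1$. By decreasing $c$, we may therefore assume that $d$ exceeds any fixed constant. There are three cases.

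- If $\alpha<1/\ln d$, apply Lemma 4.5 with the admissible level $1/\ln d$.
- If $1/\ln d\le\alpha\le\alpha_0$, apply Lemma 4.5 with level $\alpha$.
- If $\alpha_0<\alpha\le1/2$, apply Theorem 3.1 with intermediate level $1/2$. ∎

## V. UNRESTRICTED ROUTES DO NOT PREVENT PERVERSITY

In this section, $x_i$ and $\ell_i$ denote the flow and latency of edge $e_i$.

### A. Three Levels: Proof of Theorem 3.1

Fix $\alpha\in(0,1)$, let $d$ be large, and set
$$k=\lceil4\ln d\rceil,\qquad N=\frac d{\ln d},\qquad Q=\frac{12}{1-\alpha},\qquad K=k(2Q-6).$$
These choices give
$$(1+\alpha)k(Q+3)<K,\qquad K+k+1<2k(Q-2).\tag{3}$$
The network has one intermediate vertex $v$.

| Edge | Ends | Latency |
|---|---|---|
| $e_1$ | $o\to t$ | $\frac12(z/N)^d$ |
| $e_2$ | $o\to t$ | $kz$ |
| $e_3$ | $o\to v$ | $(z/4)^k$ |
| $e_4$ | $v\to t$ | $\frac K{\alpha d}(z/2)^d$ |
| $e_5$ | $v\to t$ | $K$ |

The masses $(r^0,r^\alpha,r^1)$ are $(N,Q,2)$ in $G$ and $(N+1,Q,1)$ in $\tilde G$. Thus $\varepsilon=1$, which is less than a $1/N$ fraction of the population.

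The mechanism is as follows. In $\tilde G$, selfish agents relieve the main road $e_1$ by taking the shortcut $(e_3,e_4)$. New altruists choose $(e_3,e_5)$ and slow down $e_3$, so selfish agents begin to leave the shortcut. Ordinarily this would relieve $e_3$. Here, partial altruists move from $e_2$ into the room freed on $e_4$. Edge $e_3$ stays slow, and every selfish agent ends up on the main road.

We first prove three facts about every Nash flow of either game.

**(F1) Only selfish agents use $e_1$.** Suppose a level $\beta>0$ uses $e_1$. Any other route $p$ with positive flow contains $e_2$ or $e_3$, whose degrees are below $d$, so $\tau_p<d\ell_p$. Then
$$(1+\beta d)\ell_1\le\ell_p^\beta<(1+\beta d)\ell_p,$$
and all selfish agents must use $e_1$. Its level-$\beta$ cost is therefore at least $\alpha d/2$, while that of $e_2$ is at most $2k(Q+2)$. This is impossible for large $d$.

**(F2) We have $x_2<Q+3$, and level $\alpha$ avoids $e_5$.** Suppose a selfish mass of at least $1$ used $e_2$. Then (F1) would give $x_1\le N$, so $\ell_1\le1/2<k\le\ell_2$, a contradiction. Hence $x_2<Q+3$. By (3), the level-$\alpha$ cost of $e_2$ is less than $K$.

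**(F3) If $x_4\ge2$, only selfish agents use $e_4$.** In that case every positive level perceives a cost greater than $K$ on $e_4$, and prefers $e_5$. In particular, the non-selfish mass on $e_4$ is always less than $2$.

*Nash flows of $\tilde G$.* If $\tilde x_4\ge2$, then (F1) and (F3) give $\tilde x_1\le N-1$. Hence $\Lambda_0(\tilde x)\le(1-1/N)^d\le1/d$.

If $\tilde x_4<2$, then $\ell_4<K/(\alpha d)<K$, so selfish agents avoid $e_5$. By (F2), $\tilde x_3<3$, and so $\ell_3\le(3/4)^k\le1/d$.

In both cases $\Lambda_0(\tilde x)\le(1+K/\alpha)/d$. The latency of a non-selfish agent is at most the cost it perceives on $e_2$. Therefore
$$\mathcal L(\tilde x)\le(N+1)\frac{1+K/\alpha}d+2k(Q+3)(Q+1)=O_\alpha(\ln d).\tag{4}$$

*Nash flows of $G$.* By (F1), $\Lambda_0(x)\le1/2$. By (F1)–(F3), more than $Q-2$ units of level $\alpha$ use $e_2$. Selfish agents therefore avoid both $e_2$ and $e_5$.

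We also have $\ell_3\le1$. Indeed, either a selfish agent uses $e_3$, in which case $\ell_3\le1/2$, or (F2) and (F3) give $x_3\le4$. Thus $\ell_3^1\le k+1$. By (3), altruists strictly prefer $(e_3,e_5)$ to $e_2$.

For $n\ge1$ we have $2(1+\alpha n)\le(1+\alpha)(1+n)$. Since level $\alpha$ uses $e_2$,
$$(1+\alpha)k(Q-2)\le(1+\alpha k)\ell_3+(1+\alpha d)\ell_4\le\frac{1+\alpha}2\big(\ell_3^1+\ell_4^1\big).$$
Together with (3), this gives $\ell_4^1>K$. Hence both units of altruists use $(e_3,e_5)$, and their route flow exceeds $\varepsilon$.

The inequality $\ell_4^1>K$ also gives $(x_4/2)^d>\alpha d/(d+1)\ge\alpha/2$. Therefore $x_3=2+x_4\ge4(\alpha/2)^{1/d}$, and for large $d$,
$$\ell_3\ge(\alpha/2)^{k/d}>1/2.$$
So selfish agents avoid $e_3$ as well. All of them use $e_1$, and $\mathcal L(x)\ge N/2=d/(2\ln d)$. Comparing this with (4) proves the theorem. ∎

### B. Four Levels: Proof of Lemma 4.5

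The previous example loses a logarithm because full altruists must accept the steep edge $e_3$. We now let them displace weak altruists, who in turn displace the selfish agents.

All limits below are taken as $\alpha\to0$, uniformly over $d\ge\exp(1/\alpha)$. In particular, $d\to\infty$ and $\alpha d\to\infty$. Put $k=\lceil103\ln d\rceil$ and $\gamma=3/d$.

Add a vertex $w$ to the previous network, with an edge $e_6:o\to w$ and two edges $e_7,e_8:w\to t$. The latencies are now
$$\ell_1=a_1z^d,\qquad \ell_2=z/3,\qquad \ell_3=3z,\qquad \ell_4=a_4z^d,$$
$$\ell_5=35,\qquad \ell_6=\frac{(z/103)^k}{1+\alpha k},\qquad \ell_7=a_7z^d,\qquad \ell_8=a_8z^{10}.$$
For small $\alpha$, all degrees are at most $d$. Let $p_i$ be the route whose last edge is $e_i$. Consider the following flows, whose populations differ by the conversion of $\varepsilon=1$ unit.

| Level | $\tilde x$ | $x$ |
|---|---|---|
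| $0$ | $N-1$ on $p_1$, $2$ on $p_7$ | $N$ on $p_1$ |
| $\alpha$ | $3$ on $p_4$, $100$ on $p_8$ | $2$ on $p_7$, $101$ on $p_8$ |
| $1/2$ | $102$ on $p_2$ | $99+\gamma$ on $p_2$, $3-\gamma$ on $p_4$ |
| $1$ | $1$ on $p_5$ | $2$ on $p_5$ |

Since $(102/103)^k\le1/d$, every perceived cost of $e_6$ tends to $0$ in $\tilde x$. In $x$, we have $\ell_6^\alpha=1$ and $\tau_6=k/(1+\alpha k)\to\infty$.

Write $\varphi=12(1.01)^{10}\in(13,14)$. We choose the free parameters in order, so that the following ties hold exactly.

1. Choose $a_4$ so that level $1/2$ is indifferent between $p_2$ and $p_4$ in $x$. This means $(1+d/2)\ell_4(3-\gamma)=27+5\gamma$. Thus $\ell_4\to0$ in both flows, while $\tau_4\to54$ in $x$ and $\tau_4\to54\mathrm e$ in $\tilde x$, where $\mathrm e=\exp(1)$.
2. Choose $a_8$ so that level $\alpha$ is indifferent between $p_4$ and $p_8$ in $\tilde x$. Then $\ell_8(100)\to12$ and $\ell_8(101)\to\varphi$.
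3. Choose $a_7$ so that level $\alpha$ is indifferent between $p_7$ and $p_8$ in $x$. Then $(1+\alpha d)\ell_7(2)\to\varphi$, so $\ell_7(2)\to0$ and $\tau_7(2)\to\infty$.
4. Put $S=\ell_{p_7}(x)$ and $\tilde S=\ell_{p_7}(\tilde x)$, so that $S>\tilde S>0$. Define $N>1$ by $(N/(N-1))^d=S/\tilde S$, and put $a_1=S/N^d$. Then $p_1$ and $p_7$ have equal latency in each flow.

All four coefficients are positive for small $\alpha$. In both flows $\tau_{p_1}=d\ell_{p_1}\ge\tau_{p_7}$. So $p_1$ costs at least as much as $p_7$ for every level, with equality for level $0$.

The table gives the limiting costs of the other routes, or eventual bounds where an inequality is shown. The minimum of each row is in bold.

| Flow | Level | $p_2$ | $p_4$ | $p_5$ | $p_7$ | $p_8$ |
|---|---|---|---|---|---|---|
| $\tilde x$ | $0$ | 34 | 12 | 47 | **0** | 12 |
| $\tilde x$ | $\alpha$ | 34 | **12** | 47 | $\varphi$ | **12** |
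| $\tilde x$ | $1/2$ | **51** | $18+27\mathrm e$ | 53 | $\infty$ | 72 |
| $\tilde x$ | $1$ | 68 | $24+54\mathrm e$ | **59** | $\infty$ | 132 |
| $x$ | $0$ | 33 | 15 | 50 | **≤ 1** | ≥ 13 |
| $x$ | $\alpha$ | 33 | 15 | 50 | $\boldsymbol{\varphi+1}$ | $\boldsymbol{\varphi+1}$ |
| $x$ | $1/2$ | **49.5** | **49.5** | 57.5 | $\infty$ | $\infty$ |
| $x$ | $1$ | 66 | 84 | **65** | $\infty$ | $\infty$ |

Each level uses only bold routes, apart from the selfish agents on $p_1$. Ties between bold entries are exact by construction, and all other entries are strictly larger in the limit. Hence there is an absolute $\alpha_0>0$ such that $x$ and $\tilde x$ are exact Nash flows whenever $1/\ln d\le\alpha\le\alpha_0$.

It remains to compare their costs. We have $S/\tilde S\le(103/102)^k\le d^2$, so
$$\frac1N\le\ln\frac N{N-1}\le\frac{2\ln d}d.$$
Also $1/S\le1+\alpha k=O(\alpha\ln d)$ and $\tilde S=O(1/(\alpha d))=O((\ln d)/d)$. The non-selfish agents have total latency $O(1)$ in $\tilde x$. Therefore
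$$\frac{\mathcal L(\tilde x)}{\mathcal L(x)}\le\frac{(N+1)\tilde S+O(1)}{NS}=O\Big(\frac{\alpha\ln^2d}d\Big).\qquad∎$$

### C. Two Levels

The factor in Proposition 3.3(a) cannot be replaced by $1$, as [1, Theorem 3.1] would require. Take parallel edges $e_1,e_2:o\to v$, parallel edges $e_3,e_4:v\to t$, and an edge $e_5:o\to t$. Their latencies are
$$z,\qquad 2z+26,\qquad z,\qquad z+73,\qquad z+73.$$
Route $133$ selfish units on $(e_1,e_3)$, $193$ selfish units on $e_5$, and $60$ altruistic units on $(e_2,e_4)$. The edge latencies are $(133,146,133,133,266)$ and the marginal costs are $(266,266,266,193,459)$. This is a Nash flow with total latency $103456$.

With everyone selfish, the unique Nash edge flow is $(136,55,132,59,195)$, with total latency $386\cdot268=103448$. The Nash conditions are closed under limits, so the Nash edge flows of $\tilde G$ converge to this flow as $\varepsilon\uparrow60$. Thus $\mathcal L(x)>\mathcal L(\tilde x)$ for some $\varepsilon<60$. The supporting claim [1, Lemma 4.3] also fails here, since the selfish route $(e_1,e_3)$ loses flow.

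## VI. CONCLUSIONS

In series-parallel games with posynomial latencies and unrestricted routes, a population with finitely many levels in $[0,1]$ is never more than twice as costly as a selfish one. This guarantee does not extend to the individual steps by which altruism is adopted. One fixed intermediate level allows a small conversion to cost a factor of order $d/\ln^2d$. Two intermediate levels, one of which shrinks with $d$, allow order $d/\ln d$. Both orders are optimal. We leave open the leading constants, and the worst case for exactly three levels when the intermediate level may depend on $d$.

## APPENDIX

*Proof of Lemma 4.1:* We induct over blocks. For a single edge, take $w_e=W$. For a series composition, $[U_H,V_H]$ is the sum of the nonempty intervals of the two parts, so $W$ can be split between them. For a parallel composition, it is their intersection, so the same $W$ serves both parts. ∎

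*Proof of Corollary 4.2:* Fix $b\in\{0,1\}$ and put $v_e=\ell_e^b(x_e)$. Let $u_e$ be the largest value of $\ell_e^\beta(x_e)$ over the levels $\beta\le b$ that use $e$, or $0$ if there is none.

If no such level crosses $H$, then $U_H=0$. Otherwise, let $\beta(H)$ be the highest one. We claim that $U_H\le\Lambda^H_{\beta(H)}(x)$.

The claim is clear for an edge. In a series composition the same levels cross both parts, so the two inequalities add. In a parallel composition, a part $H_1$ crossed by such a level satisfies
$$U_{H_1}\le\Lambda^{H_1}_{\beta(H_1)}=\Lambda^H_{\beta(H_1)}\le\Lambda^H_{\beta(H)},$$
where the equality is the Nash condition. This proves the claim.

Hence $U_H\le\Lambda_b^H=V_H$ for every block. Apply Lemma 4.1 with $W=\Lambda_b(x)$. The case $b=0$ gives $\sigma$, and the case $b=1$ gives $\pi$. ∎

*Proof of Lemma 4.3:* Let $D=\{e:x_e>y_e\}$. Since $\pi$ is balanced, $\pi_e\le\ell^1_e(x_e)$, and $z\ell_e(z)$ is convex,
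$$\sum_{e\in D}\pi_e(x_e-y_e)=\sum_{e\notin D}\pi_e(y_e-x_e)\le\sum_{e\notin D}\big(y_e\ell_e(y_e)-x_e\ell_e(x_e)\big)\le\mathcal L(y).\tag{5}$$
The first inequality in (5) gives $\mathcal L(x)-\mathcal L(y)\le\sum_{e\in D}T_e$, where
$$T_e=x_e\ell_e(x_e)-y_e\ell_e(y_e)-\pi_e(x_e-y_e).$$
Every $e\in D$ is used in $x$, so $\pi_e\ge\ell_e(x_e)$. Also $\ell_e(y_e)\ge(y_e/x_e)^d\ell_e(x_e)$. Therefore
$$T_e\le y_e\big(\ell_e(x_e)-\ell_e(y_e)\big)\le\mu_d\,x_e\ell_e(x_e).\tag{6}$$
Summing over $D$ proves (1).

For (2), the edges of $D$ used only by selfish agents in $x$ contribute at most $r^0\Lambda_0(x)$, by (6). Every other edge of $D$ has $\pi_e\ge\ell_e^\alpha(x_e)\ge\alpha\ell_e^1(x_e)$. For those edges, convexity gives
$$T_e\le(1/\alpha-1)\,\pi_e(x_e-y_e).$$
By (5), they contribute at most $(1/\alpha-1)\mathcal L(y)$. ∎

*Proof of Lemma 4.4:* Let $\sigma,\pi$ be the weights of Corollary 4.2 for $x$, and let $\tilde\sigma$ be the first of these weights for $y$. Put $\Psi=\Lambda_0(x)-\Lambda_0(y)/\theta$. Since $r^0\Lambda_0(y)\le\mathcal L(y)$, it suffices to prove
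$$(1-\theta^{1/d})\,r^0\Psi\le\frac{\mathcal L(y)}{\alpha\ln(1/\theta)}.\tag{7}$$
We may assume $\Psi>0$. The weights $v_e=\max\{0,\sigma_e-\tilde\sigma_e/\theta\}$ sum to at least $\Psi$ on every route. Lemma 4.1, with $u=0$, gives balanced weights $\psi$ of value $\Psi$ such that $0\le\psi_e\le v_e\le\ell_e(x_e)$.

Consider an edge with $\psi_ey_e^0>0$. It satisfies
$$\ell_e(y_e)=\tilde\sigma_e<\theta\sigma_e\le\theta\ell_e(x_e).$$
In particular $0<y_e<x_e$, and $\ell_e$ is a nonzero posynomial.

*Case 1: Only selfish agents use $e$ in $x$.* The degree bound gives $y_e\le\theta^{1/d}x_e$. Hence
$$\psi_ey_e^0\le\theta^{1/d}\psi_ex_e^0.$$

*Case 2: Some non-selfish agent uses $e$ in $x$.* Then $\pi_e\ge\alpha\tau_e(x_e)$. The function $s\mapsto\ln\ell_e(\exp s)$ is convex, being the logarithm of a sum of exponentials. Therefore
$$\ln\frac1\theta\le\ln\frac{\ell_e(x_e)}{\ell_e(y_e)}\le\frac{\tau_e(x_e)}{\ell_e(x_e)}\ln\frac{x_e}{y_e}\le\frac{\tau_e(x_e)}{\ell_e(x_e)}\cdot\frac{x_e-y_e}{y_e}.$$
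It follows that
$$\psi_ey_e^0\le\ell_e(x_e)\,y_e\le\frac{\pi_e(x_e-y_e)}{\alpha\ln(1/\theta)}.$$

Summing over both cases and applying (5), we obtain
$$r^0\Psi\le\sum_e\psi_ey_e^0\le\theta^{1/d}r^0\Psi+\frac{\mathcal L(y)}{\alpha\ln(1/\theta)}.$$
This is (7). ∎

*Proof of Proposition 3.3(a):* Take any two Nash flows with levels in $\{0,1\}$. Let $\Delta$ denote a quantity in the first flow minus the same quantity in the second. Write $f_H^i$ for the level-$i$ mass crossing $H$, and $f_H=f_H^0+f_H^1$. We prove the following claim by induction over blocks, simultaneously for both orders of the flows and both choices of $\{i,j\}=\{0,1\}$:

> If $\Delta f_H^i\le0$, and either $\Delta f_H\le0$ or $\Delta\Lambda_j^H\le0$, then $\Delta\Lambda_i^H\le0$.

*Single edge.* The two cost functions are either both constant or both strictly increasing, so the claim holds.

*Series composition.* If $\Delta f_H\le0$, apply the claim to both parts. Otherwise $\Delta f_H^j>0$, and the claim with the flows reversed gives $\Delta\Lambda_j\ge0$ in each part. These two changes have nonpositive sum, so both vanish. The claim again applies to both parts.

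*Parallel composition.* Suppose $\Delta\Lambda_i^H>0$. Some part $H_1$ has $\Delta f_{H_1}^i\le0$ and attains $\Lambda_i^H$ in the second flow. Indeed, any part with $\Delta f^i<0$ attains it, and if there is no such part then both parts have $\Delta f^i=0$.

Then $\Delta\Lambda_i^{H_1}>0$, so induction forces $\Delta f_{H_1}>0$ and $\Delta\Lambda_j^{H_1}>0$. Level $j$ therefore crosses $H_1$ in the first flow, which gives $\Delta\Lambda_j^H>0$.

The hypothesis now forces $\Delta f_H\le0$, so the other part $H_2$ has $\Delta f_{H_2}<0$. Choose a level $n$ with $\Delta f_{H_2}^n<0$. This level crosses $H_2$ in the second flow, and $\Delta\Lambda_n^{H_2}\le0$ by induction. Hence $\Delta\Lambda_n^H\le0$, which is a contradiction whether $n=i$ or $n=j$.

The claim gives $\Lambda_0(x)\le\Lambda_0(\tilde x)$. By (2) with $\alpha=1$,
$$\mathcal L(x)\le r^0\Lambda_0(\tilde x)+\mathcal L(\tilde x)\le2\mathcal L(\tilde x).\qquad∎$$

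*Proof of Proposition 3.3(b):* Costs are evaluated at $x$ unless stated otherwise. We use the following observation twice. If $p$ is a level-$\beta$ optimal route of a block, and $q$ is a route of that block with $\tau_p\le\tau_q$, then
$$\ell_p^1=\ell_p^\beta+(1-\beta)\tau_p\le\ell_q^1.\tag{8}$$

*Step 1: Ordering the traffic.* We split the traffic into an ordered finite list of groups, each with one level and one optimal route, preserving all $x_e^\beta$. Let $m_H(g)$ be the marginal cost of the route of group $g$ within $H$. We require that levels be nondecreasing along the list, and that $m_H$ be nonincreasing among the groups crossing each block $H$.

The list is built inductively. On an edge, sort by level. In series, the two lists contain the same mass of each level, so join them position by position, subdividing groups as needed. In parallel, merge the lists by increasing level, and within a level by decreasing marginal cost, preserving the order of each list.

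The merged list is also monotone across levels. If $q$ and $p$ are optimal for levels $\beta'<\beta$ respectively, adding their optimality inequalities gives $\tau_p\le\tau_q$, and (8) applies.

*Step 2: Discarding inexpensive edges.* Let $\lambda$ be the weights $\sigma$ of Corollary 4.2 for $\bar x$. All routes of a block $H$ have the same $\lambda$-weight, which we call $\lambda_H$. A group is a *witness* for $e$ if it uses $e$ and its latency exceeds $\lambda_H$ in every block $H$ containing $e$.

Fix a group. The unwitnessed edges on its route are covered by the maximal blocks $H$ that it crosses with latency at most $\lambda_H$. These blocks are edge-disjoint, so their values $\lambda_H$ sum to at most $\Lambda_0(\bar x)$. Summing over groups gives
$$\sum_{e\text{ unwitnessed}}x_e\ell_e(x_e)\le\mathcal L(\bar x).\tag{9}$$

*Step 3: Choosing weights.* Put $u_e=\ell_e^1(x_e)$ on witnessed edges and $u_e=0$ elsewhere. Put $v_e=\ell_e^1(x_e)$ if $\bar x_e>x_e$ and $v_e=\infty$ otherwise.

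Let $p$ be a route of $H$. If a group $g$ crosses $H$ and is no later than any witness of an edge of $p$, then
$$\sum_{e\in p}u_e\le m_H(g).\tag{10}$$
We prove this by induction. It is immediate for an edge, and it adds in series. In parallel, it is trivial if $p$ has no witnessed edge. Otherwise, apply the induction hypothesis to the earliest witness $g'$, which crosses the part containing $p$, and use $m_H(g')\le m_H(g)$.

We now check that $U_H\le V_H$. It suffices to compare a route $p$ containing a witnessed edge with a route $q$ of finite $v$-weight. Let $g$ be the earliest witness of an edge of $p$. Its latency in $H$ exceeds $\lambda_H=\ell_q(\bar x)\ge\ell_q(x)$, yet its route is optimal for its level. Its route therefore has smaller $\tau$ than $q$. By (10) and (8),
$$\sum_{e\in p}u_e\le m_H(g)\le\ell_q^1=\sum_{e\in q}v_e.$$
Lemma 4.1 now gives balanced weights $w$ with $u\le w\le v$.

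*Step 4: Summation.* If $e$ is witnessed or $\bar x_e\ge x_e$, convexity gives
$$x_e\ell_e(x_e)-\bar x_e\ell_e(\bar x_e)\le w_e(x_e-\bar x_e).$$
On every other edge, the same inequality holds after adding $x_e\ell_e(x_e)$ to the right side. The terms involving $w$ sum to zero, so (9) yields $\mathcal L(x)-\mathcal L(\bar x)\le\mathcal L(\bar x)$. ∎
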